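# The sharp exponent for polymatroid separators of uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A polymatroid separator for a hypergraph $\mathcal H$ on $n$ vertices consists of an integer-valued polymatroid function $f$ and a threshold $t$ that $f$ reaches on every hyperedge. Boros, Elbassioni, Gurvich and Khachiyan bounded the number of maximal independent sets $I$ of $\mathcal H$ with $f(I)<t$. For an integer $s\ge2$, let $\lambda_s>1$ be the root of $\lambda^{s-1}=\lambda^{s-2}+1$. When $|\mathcal H|\le n^s$, their bound reads $n^{\log t/\log\lambda_{s+2}}$.

We determine how far this can be improved. For fixed $s$ and $t$ and infinitely many $n$, we construct $s$-uniform hypergraphs and separators with $n^{\log t/\log\lambda_s-O(s)}$ such sets. We also prove the upper bound $(4n)^{\log t/\log\lambda_s}$. For $s\ge3$ and large $t$, the new examples have a larger exponent than products of uniform matroids. For $s=3$ the base $\lambda_3$ is the golden ratio, and the exponent is exactly $k$ when $t+1$ is the Fibonacci number $F_{k+3}$.

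Our separators are not exact: they have minimal feasible sets outside $\mathcal H$. However, the same hypergraphs are exactly the families of minimal solutions of systems of many polymatroid inequalities, and the exponent is sharp for such systems too.

*Key words:* dualization, Fibonacci numbers, maximal independent set, polymatroid separator, Reed–Solomon code, submodular function.

## 1 Introduction

### 1.1 Main results

Throughout, $V$ is a set of $n$ vertices and logarithms are binary. A *polymatroid function* is a non-decreasing submodular function $f:2^V\to\mathbb Z_+$ with $f(\emptyset)=0$. For a hypergraph $\mathcal H\subseteq2^V$, a set is *independent* if it contains no hyperedge, and $\mathcal I(\mathcal H)$ is the family of maximal independent sets.

Let $t\ge1$ be an integer. Following [2], we call $(f,t)$ a *polymatroid separator* for $\mathcal H$ if $f\ge t$ on every hyperedge. The separator is *exact* if the hyperedges are precisely the minimal solutions of $f(X)\ge t$. We study the size of
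$$\mathcal S=\mathcal S(\mathcal H,f,t)=\{I\in\mathcal I(\mathcal H)\mid f(I)<t\}.$$

Boros, Elbassioni, Gurvich and Khachiyan [2, Theorem 2] proved that if $\beta=|\mathcal H|\ge2$, then
$$|\mathcal S|\le\beta^{(\log t)/c(n,\beta)},\tag{1}$$
where $c=c(n,\beta)>0$ solves $2^c(n^{c/\log\beta}-1)=1$.

For $s\ge2$, define $\lambda_s\in(1,2]$ by
$$\lambda_s^{\,s-1}=\lambda_s^{\,s-2}+1.\tag{2}$$
Thus $\lambda_2=2$ and $\lambda_3=(1+\sqrt5)/2$. Substitution gives $c(n,n^s)=s\log\lambda_{s+2}$, so for $\beta=n^s$ the right-hand side of (1) is $n^{\log t/\log\lambda_{s+2}}$. Our main result is a construction showing that the index $s+2$ cannot be lowered below $s$.

**Theorem 1** *Let $s\ge2$, $k\ge1$ and $t\ge17\lambda_s^{\,k+2s-2}$ be integers. For infinitely many $n$ there is an $s$-uniform hypergraph on $n$ vertices with a polymatroid separator $(f,t)$ such that*
$$|\mathcal S|\ge n^k/(\log n)^{sk^2}.\tag{3}$$

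The index can indeed be lowered to $s$.

**Theorem 2** *Let $s\ge2$, and let $(f,t)$ be a polymatroid separator for a hypergraph with $n$ vertices and at most $n^s$ hyperedges, of any sizes. Then*
$$|\mathcal S|\le(4n)^{\log t/\log\lambda_s}.\tag{4}$$

Let $e_s(t)$ be the upper limit, as $n\to\infty$, of the largest value of $\log|\mathcal S|/\log n$ over $s$-uniform hypergraphs and their separators with threshold $t$. Since $\lambda_s^{s-1}\ge2$, the two theorems give
$$\frac{\log t}{\log\lambda_s}-7s\;\le\;e_s(t)\;\le\;\frac{\log t}{\log\lambda_s}.$$
The error term does not depend on $t$. The leading term also remains correct when $t$ grows with $n$, well beyond the quasi-polynomial range used in the applications of (1).

**Corollary 1** *For every integer $s\ge2$ and every $\varepsilon>0$ there are $\delta>0$ and $t_0$ with the following property. For infinitely many $n$ and all integers $t_0\le t\le2^{n^\delta}$, some $s$-uniform hypergraph on $n$ vertices has a polymatroid separator $(f,t)$ with $|\mathcal S|\ge n^{(1-\varepsilon)\log t/\log\lambda_s}$.*

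Hence, for integer $s$ and $\beta=n^s$, the asymptotically best replacement for $c(n,\beta)$ in (1) is
$$c^*(s)=s\log\lambda_s.$$
The numbers $\lambda_s$ decrease with $s$, so $\lambda_s^{s-1}=\lambda_s/(\lambda_s-1)$ increases. Comparing the indices $s$ and $s+2$ gives
$$c(n,n^s)<c^*(s)<\frac{s+1}{s-1}\,c(n,n^s).$$
Equation (2) also gives $\lambda_s^{s-1}\sim s/\ln s$ as $s\to\infty$. Thus the constant in (1) can be improved, but only by an additive $O((\log s)/s)$.

For hyperedges of size three, we find the exponent exactly at an infinite sequence of thresholds. Let $F_1=F_2=1$, $F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 3** *Let $k\ge1$ and $t=F_{k+3}-1$. If every hyperedge of $\mathcal H$ has at most three vertices, then every polymatroid separator $(f,t)$ satisfies $|\mathcal S|\le2^tn^k$. For infinitely many $n$, some $3$-uniform hypergraph has a separator $(f,t)$ with $|\mathcal S|\ge n^k/(\log n)^{3k^2}$. In particular, $e_3(F_{k+3}-1)=k$.*

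The separators we construct are not exact. We therefore do not determine the best exponent in [2, Theorem 1], the special case of (1) in which $\mathcal H$ comprises all minimal solutions of a single inequality. For systems, exactness can be achieved.

### 1.2 Maximal infeasible sets for systems of polymatroid inequalities

Consider polymatroid inequalities $f_i(X)\ge t_i$, $i=1,\dots,m$, with all $t_i\le t$, and let $\mathcal B$ be the family of minimal feasible sets of the system. The maximal infeasible sets form $\mathcal I(\mathcal B)$. Each of them violates some inequality, and each $(f_i,t_i)$ is a separator for $\mathcal B$. As in [2, Corollary 1], summing (4) gives
$$|\mathcal I(\mathcal B)|\le m\,(4n)^{\log t/\log\lambda_s}\qquad\text{whenever }|\mathcal B|\le n^s.\tag{5}$$
Bounds of this form control the work that the generation algorithm of [2] spends on infeasible sets. Among bounds linear in $m$, the exponent in (5) is best possible up to an additive $O(s)$.

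**Theorem 4** *Let $s,k,t$ be as in Theorem 1, or let $s=3$, $k\ge1$ and $t=F_{k+3}-1$. Let $\varepsilon>0$. For infinitely many $n$ there is a system of $m=m(n)$ polymatroid inequalities on $n$ vertices, all with right-hand side $t$, such that $\mathcal B$ is $s$-uniform and*
$$|\mathcal I(\mathcal B)|\ge m\,n^{k-\varepsilon}.$$

Here $m$ is bounded by a polynomial in $n$ whose degree depends on $s$, $k$ and $\varepsilon$.

### 1.3 Geometric weights and their rounding

Write $X+u$ for $X\cup\{u\}$ and $X-u$ for $X\setminus\{u\}$. A set function $g$ is supermodular if and only if
$$\Delta g:=g(X)-g(X+u)-g(X+w)+g(X+u+w)\ge0$$
for all $X$ and all distinct $u,w\notin X$.

A *corank function* for $\mathcal H$ is a non-increasing supermodular function $g:2^V\to\mathbb Z_+$ that vanishes on the hyperedges and has $g(\emptyset)\ge1$. It yields the separator $t=g(\emptyset)$, $f=t-g$. Conversely, a separator yields the corank function $t-\min\{f,t\}$. In both directions, $\mathcal S$ consists of the sets $I\in\mathcal I(\mathcal H)$ with $g(I)\ge1$. Increasing the single value $g(\emptyset)$ preserves these properties, so the threshold of an example can always be raised.

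We first construct a real-valued analogue. Let $\mathcal J\subseteq\mathcal I(\mathcal H)$ be non-empty and let $1/2\le x<1$. A *geometric weight of ratio $x$* for $(\mathcal H,\mathcal J)$ is a supermodular function $h:2^V\to[0,1]$ such that

- (W1) $h(X+u)\le x\,h(X)$ whenever $u\notin X$;
- (W2) $h(X)=x^{|X|}$ whenever $X$ is contained in a member of $\mathcal J$;
- (W3) $h(H)=0$ for all $H\in\mathcal H$.

Suppose that $|H|=s$, $v\in H$, and each of $\{v\}$ and $H-v$ is contained in a member of $\mathcal J$. Supermodularity then forces $x+x^{s-1}\le1$, that is, $x\le1/\lambda_s$. The first lemma says that this limit is attained for a very large family.

**Lemma 1** *Let $s\ge2$ and $k\ge1$ be integers. For infinitely many $n$ there are an $s$-uniform hypergraph $\mathcal H$ on $n$ vertices and a family $\mathcal J\subseteq\mathcal I(\mathcal H)$ such that $|\mathcal J|\ge n^k/(\log n)^{sk^2}$, distinct members of $\mathcal J$ share fewer than $k$ vertices, and $(\mathcal H,\mathcal J)$ has a geometric weight of ratio $1/\lambda_s$.*

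The members of $\mathcal J$ will have many more than $k$ vertices, so their weights are tiny. The second lemma shows that the cost of making the weight integral depends only on the sizes of their intersections.

**Lemma 2** *Suppose that $(\mathcal H,\mathcal J)$ has a geometric weight of ratio $x$, and that distinct members of $\mathcal J$ share fewer than $k$ vertices. Then $\mathcal H$ has a corank function $g$ that is positive on $\mathcal J$ and satisfies*
$$g(\emptyset)\le17(1-x)^{-2}x^{-k}.$$

For $x=1/\lambda_s$ we have $1-x=x^{s-1}$, so Theorem 1 follows from Lemmas 1 and 2. Section 2 describes the construction. Section 3 proves the two lemmas, Corollary 1 and Theorem 2. Theorems 3 and 4 are proved in Sections 4 and 5.

### 1.4 Related work

Inequality (1) is related to the theorem of Balas and Yu [1], which bounds the number of maximal independent sets of a graph through its induced matchings. It was extended to products of lattices in [4], and its proof was adapted to real-valued functions by Elbassioni [5].

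The lower bound in [2] uses disjoint cliques and attains a fraction $.551$ of the exponent in (1). That example already supplies the lower bound for $s=2$, so Theorem 1 is new for $s\ge3$. The fraction was raised to $1-o(1)$ in [3]; see also [4].

The examples of this kind known to us are products of uniform matroids. Take disjoint $l$-sets $V_1,\dots,V_r$ and put
$$g(X)=\prod_{i=1}^r\max\{0,\,s-|X\cap V_i|\}.\tag{6}$$
This gives an exact separator with $t=s^r$, $|\mathcal H|=r\binom ls$ and $|\mathcal S|=\binom l{s-1}^r$. Its exponent is $(s-1)\log t/\log s$. With $x=1/\lambda_s$ we have
$$\lambda_s^{s-1}=1+(1+x+\dots+x^{s-2})<s\qquad(s\ge3),$$
so (6) is not extremal among separators for any $s\ge3$ once $t$ is large. The table compares the resulting constants for (1) at $\beta=n^s$.

| $s$ | 2 | 3 | 4 | 5 | $s\to\infty$ |
|---|---|---|---|---|---|
| $c(n,n^s)$, from [2] | 1.103 | 1.395 | 1.623 | 1.810 | $\log s-\log\ln s+o(1)$ |
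| optimal value $c^*(s)$ | 2 | 2.083 | 2.206 | 2.325 | $\log s-\log\ln s+o(1)$ |
| limit imposed by (6) | 2 | 2.377 | 2.667 | 2.902 | $\log s+o(1)$ |

The first and last rows have ratio tending to 1, but their difference is unbounded. The term $-\log\ln s$ arises in [2] from a recursion for properly mapped binary trees. Theorem 1 shows that no argument valid for all separators can remove it.

Several of our ingredients are borrowed. Theorem 2 refines the argument of [2], which splits a family along a vertex $v$ and a set $H-v$. Using local assignments as vertices, with edges recording inconsistency, follows Feige et al. [6]. Obtaining sets with small intersections from Reed–Solomon codes [8] is standard; see, for example, [7]. The indicator term in the proof of Lemma 2 imitates the usual construction of paving matroids [9].

## 2 A hypergraph of labelled lines

### 2.1 Vertices and hyperedges

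Fix integers $s\ge2$, $k\ge1$ and $K\ge\max\{s,k\}$, and a prime power $q\ge K^s$. Let $P=\{1,\dots,K\}^s$, and let $\mathcal L$ be the set of axis-parallel lines of this grid. Every line has $K$ points, every point is on $s$ lines, and distinct lines share at most one point. The vertices are the labelled lines:
$$V=\{(\ell,z)\mid\ell\in\mathcal L,\ z:\ell\to\mathbb F_q\},\qquad n=sK^{s-1}q^K.$$

For $X\subseteq V$ and $p\in P$, let $X_p$ consist of the vertices of $X$ whose line passes through $p$. Let $d_p(X)$ be the number of distinct lines occurring in $X_p$. We say that $X$ *disagrees at $p$* if two vertices of $X_p$, possibly on the same line, give $p$ different labels.

The hyperedges of $\mathcal H$ are the $s$-element sets $H$ for which there is a point $p$ such that $d_p(H)=s$ and $H$ disagrees at $p$. For $y:P\to\mathbb F_q$, put
$$I_y=\{(\ell,y|_\ell)\mid\ell\in\mathcal L\}.$$

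**Lemma 3** *A set $X$ contains a hyperedge if and only if it disagrees at some point $p$ with $d_p(X)=s$. The sets $I_y$ are distinct members of $\mathcal I(\mathcal H)$.*

**Proof.** The condition is clearly necessary. If it holds, then two vertices of $X_p$ on different lines give $p$ different labels. Otherwise all labels at $p$ would coincide, because at least two lines occur. Adding one vertex of $X_p$ from each remaining line produces a hyperedge.

The set $I_y$ determines $y$ and disagrees nowhere. If $(\ell,z)\notin I_y$, then $z(p)\ne y(p)$ for some $p\in\ell$, so $I_y+(\ell,z)$ contains a hyperedge. $\square$

### 2.2 A subfamily with small intersections

Put $N=kK-\binom k2$, so that $1\le N\le|P|$. Identify $P$ with a subset of $\mathbb F_q$. Let $R\subseteq\mathbb F_q^P$ be the space of evaluations of polynomials of degree less than $N$. For a coset $R'$ of $R$, define
$$\mathcal J(R')=\{I_y\mid y\in R'\}.$$

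**Lemma 4** *The family $\mathcal J(R')$ has $q^N$ members, and distinct members share fewer than $k$ vertices.*

**Proof.** The count follows from $N\le|P|$. Any $k$ distinct lines cover at least $N$ points. If $|I_y\cap I_{y'}|\ge k$, then $y-y'\in R$ has at least $N$ zeros, and so $y=y'$. $\square$

### 2.3 The weight

Let $x=1/\lambda_s$, so that $x+x^{s-1}=1$. Define
$$a_d=\frac{1-x^{s-d}}x,\qquad d=1,\dots,s.$$
Then $1=a_1>a_2>\dots>a_s=0$, and
$$xa_d-x^2a_{d+1}=1-x\qquad(1\le d<s).\tag{7}$$
Set $\omega_p(X)=a_{d_p(X)}$ if $X$ disagrees at $p$, and $\omega_p(X)=1$ otherwise. Finally, let
$$h(X)=x^{|X|}\prod_{p\in P}\omega_p(X).\tag{8}$$

**Lemma 5** *For every coset $R'$, the function $h$ is a geometric weight of ratio $x$ for $(\mathcal H,\mathcal J(R'))$.*

## 3 Proofs

**Proof of Lemma 5.** Every $\omega_p$ is non-increasing, which gives (W1). Subsets of $I_y$ disagree nowhere, which gives (W2). Property (W3) follows from $a_s=0$.

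For supermodularity, fix $X$ and distinct $u,w\notin X$, and write $Y=X+u+w$. We may assume $h(X)>0$. We use the following observation.

($*$) If $X_p\ne\emptyset$ and $Y$ disagrees at $p$, then $X+u$ or $X+w$ disagrees at $p$.

Indeed, otherwise every vertex of $Y_p$ gives $p$ the same label as a fixed vertex of $X_p$.

Call $p$ *ordinary* if $\omega_p(Y)=\min\{\omega_p(X+u),\omega_p(X+w)\}$, and *exceptional* otherwise. At an exceptional point, $\omega_p(Y)$ is strictly smaller than both values. In particular, $Y$ disagrees there and $d_p(Y)\ge2$.

*Step 1: there is at most one exceptional point.* If the line of $u$ or the line of $w$ misses $p$, then $p$ is ordinary. Suppose that $u$ and $w$ have the same line and that $p$ is exceptional. Then
$$d_p(X+u)=d_p(X+w)=d_p(Y)\ge2,$$
so $X_p\ne\emptyset$. By ($*$), one of $\omega_p(X+u)$ and $\omega_p(X+w)$ equals $\omega_p(Y)$, a contradiction. Hence an exceptional point exists only if the two lines are distinct, and it is then their common point.

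*Step 2: at an exceptional point $p$,*
$$\omega_p(X)-x\,\omega_p(X+u)-x\,\omega_p(X+w)+x^2\omega_p(Y)\ge0.\tag{9}$$
Let $d=d_p(Y)$, so that $\omega_p(Y)=a_d$.

Suppose first that $\omega_p(X)=1$. One of $\omega_p(X+u)$ and $\omega_p(X+w)$ is at most $a_{d-1}$. This follows from ($*$) if $X_p\ne\emptyset$; otherwise $d=2$ and $a_{d-1}=1$. The other value is at most 1. So the left side of (9) is at least $1-x-xa_{d-1}+x^2a_d$, which is zero by (7).

Now suppose that $\omega_p(X)<1$. Then all four sets disagree at $p$. Since $p$ is exceptional, $d_p(X+u)=d_p(X+w)=d-1$, and hence $d_p(X)=d-2$. By (7), the left side of (9) equals
$$(a_{d-2}-xa_{d-1})-(xa_{d-1}-x^2a_d)=\frac{1-x}x-(1-x)\ge0.$$

*Step 3: combining the points.* Let $A_p,B_p,C_p\in[0,1]$ be the ratios of $\omega_p(X+u)$, $\omega_p(X+w)$ and $\omega_p(Y)$, respectively, to $\omega_p(X)$. At an ordinary point,
$$C_p=\min\{A_p,B_p\}\ge A_pB_p.$$
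Let $A$ and $B$ be the products of the $A_p$ and of the $B_p$ over the ordinary points. Let $(A_0,B_0,C_0)$ be the ratios at the exceptional point, or $(1,1,1)$ if there is none. Then
$$\frac{\Delta h}{h(X)}\ge1-xA_0A-xB_0B+x^2C_0AB.$$
The right side is affine in each of $A$ and $B$, so its minimum over $[0,1]^2$ is attained at a corner. The corner values are
$$1,\qquad1-xA_0,\qquad1-xB_0,\qquad1-xA_0-xB_0+x^2C_0.$$
The first three are positive. The last is non-negative by (9), or equals $(1-x)^2$ if there is no exceptional point. $\square$

**Proof of Lemma 1.** For each $K\ge\max\{s,k\}$, choose a power of two with $K^s\le q<2K^s$, and take $\mathcal J=\mathcal J(R)$. By Lemmas 3–5, only the size of $\mathcal J$ remains to be checked. Since $n\le q^{K+1}$,
$$|\mathcal J|=q^{kK-\binom k2}\ge n^kq^{-k(k+1)/2}\ge n^kq^{-k^2}.$$
Moreover $\log n\ge K\log q\ge2K$, so $q<(2K)^s\le(\log n)^s$. $\square$

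**Proof of Lemma 2.** Let $h$ be the weight, and put
$$\theta=1-x\le\tfrac12,\qquad b=4/\theta,\qquad M=17\theta^{-2}x^{-k}.$$
We compose $Mh$ with a convex function to create enough slack for rounding. Define
$$\Psi(z)=\begin{cases}z-b\sqrt z,&z\ge b^2/4,\\-b^2/4,&z<b^2/4.\end{cases}$$
This function is continuously differentiable, non-decreasing and convex on $\mathbb R$. It is positive exactly when $z>b^2$, and $\Psi''(z)=b/(4z^{3/2})$ for $z>b^2/4$.

Let $\chi(X)=1$ if $X$ is contained in a member of $\mathcal J$, and $\chi(X)=0$ otherwise. Set
$$G(X)=\max\{0,\lfloor\Psi(Mh(X))\rfloor\},\qquad g=G+\chi.$$
Both summands are non-increasing, and $g$ is positive on $\mathcal J$. The function $g$ vanishes on hyperedges, because $h$ does and the members of $\mathcal J$ are independent. Also $g(\emptyset)\le\Psi(M)+1\le M$. Since $\Psi(17\theta^{-2})=(17-4\sqrt{17})\theta^{-2}>1$, we have
$$G(X)\ge1\quad\text{whenever }h(X)\ge x^k.\tag{10}$$

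It remains to prove $\Delta g\ge0$ for given $X,u,w$.

*Case 1: $G(X+u)$ and $G(X+w)$ are both positive.* Put $z=Mh(X)$, so that $z>b^2$. Write $Mh(X+u)=z-z_1$ and $Mh(X+w)=z-z_2$. By (W1), $z_1,z_2\ge\theta z$. By supermodularity, $Mh(X+u+w)\ge z-z_1-z_2$. Hence the second difference of $\Psi(Mh)$ is at least
$$\Psi(z)-\Psi(z-z_1)-\Psi(z-z_2)+\Psi(z-z_1-z_2)=\int_0^{z_1}\!\!\int_0^{z_2}\Psi''(z-\xi-\zeta)\,d\zeta\,d\xi.$$
The integrand is non-negative, so we may restrict the integral to $0\le\xi,\zeta\le3\theta z/4$. There the argument lies in $[z/4,z]$, and $z/4>b^2/4$. The integral is therefore at least
$$\Big(\frac{3\theta z}4\Big)^2\frac b{4z^{3/2}}=\frac9{64}\theta^2b\sqrt z>\frac94.$$

Passing from $\Psi(Mh)$ to $G$ loses less than 1 at each of $X$ and $X+u+w$. It does not increase the values at $X+u$ and $X+w$. Thus the integer $\Delta G$ is at least 1. Since $\chi$ is non-increasing with values in $\{0,1\}$, we have $\Delta\chi\ge-1$, and so $\Delta g\ge0$.

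*Case 2: one of the two values, say $G(X+u)$, is zero.* Then $\Delta G=G(X)-G(X+w)\ge0$. Suppose that $\Delta\chi<0$. Then $\chi(X+u)=\chi(X+w)=1$ and $\chi(X+u+w)=0$. So $X$ is contained in two distinct members of $\mathcal J$, and $|X+u|\le k$. Now (W2) and (10) give $G(X+u)\ge1$, a contradiction. $\square$

Note that in the construction of Section 2, $h(H-v)\ge x^{s-1}a_{s-1}=x^{2s-3}$ for all $v\in H\in\mathcal H$. By (10), if $k\ge2s-3$, then every hyperedge is a *minimal* solution of $f(X)\ge t$. In that case $\mathcal H$ is a legitimate partial output of the generation problem of [2] for a single inequality.

**Proof of Corollary 1.** Fix $k\ge2$ and $0<\delta\le1/2$, and put $T=\lceil17\lambda_s^{k+2s-2}\rceil$. For infinitely many $n_0$, Theorem 1 gives an example with $n_0$ vertices, threshold $T$ and $|\mathcal S|\ge n_0^{k-1}$. Let $n=\lfloor n_0^{1+2\delta}\rfloor$.

For $T\le t\le2^{n^\delta}$, put $r=\lfloor\log t/\log T\rfloor$. Then $r\le n^\delta\le n_0^{2\delta}$, so $rn_0\le n$. Take $r$ disjoint copies of the example, and add isolated vertices to reach $n$ vertices.

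The product of the $r$ corank functions is again a corank function. For $u,w$ in one copy, its second difference is a non-negative multiple of that of one factor. For $u,w$ in different copies, it is a non-negative multiple of the product of two first differences of equal sign. If $u$ or $w$ is an added vertex, it is zero.

Raise the threshold from $T^r$ to $t$. The resulting separator has
$$|\mathcal S|\ge n_0^{r(k-1)}\ge n^{r(k-1)/(1+2\delta)}.$$
Since $(k-1)/\log T\to1/\log\lambda_s$ as $k\to\infty$, it suffices to choose $k$ large, $\delta$ small, and then $t_0$ large. $\square$

**Proof of Theorem 2.** Let $g$ be the corank function of the separator. Put $x=1/\lambda_s$ and $\rho=\log(4n)/\log\lambda_s\ge2$, so that $x^\rho=1/(4n)$. We claim that every non-empty $\mathcal J\subseteq\mathcal S$ satisfies
$$|\mathcal J|\le g\big(\textstyle\bigcap\mathcal J\big)^\rho.$$
This gives $|\mathcal S|\le t^\rho$, which is (4).

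Take a smallest counterexample $\mathcal J$, and let $Z=\bigcap\mathcal J$. Since $g(Z)\ge1$, we have $|\mathcal J|\ge2$. Let $\mu(X)$ be the fraction of members of $\mathcal J$ that contain $X$, and let $\eta(X)=g(Z\cup X)/g(Z)$. Then
$$\mu(X)\le\eta(X)^\rho\quad\text{for all }X.\tag{11}$$
This is immediate if $\mu(X)\in\{0,1\}$. Otherwise, minimality gives $\mu(X)|\mathcal J|\le g(Z\cup X)^\rho$, while $|\mathcal J|>g(Z)^\rho$.

Choose $I,J\in\mathcal J$ independently and uniformly at random. Distinct maximal independent sets are incomparable, so
$$\sum_{v\in V}\mu(v)(1-\mu(v))=\mathbb E|J\setminus I|\ge\Pr(I\ne J)\ge\tfrac12.$$
Let $W=\{v\mid\mu(v)\ge1/(4n)\}$. The vertices outside $W$ contribute less than $1/4$ to this sum. A maximal independent set that omits $v$ contains $H-v$ for some hyperedge $H\ni v$. Hence $1-\mu(v)\le\sum_{H\ni v}\mu(H-v)$, and
$$\sum_{H\in\mathcal H}\ \sum_{v\in H\cap W}\mu(v)\,\mu(H-v)>\tfrac14.\tag{12}$$

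On the other hand, $\eta$ is supermodular, with $\eta(\emptyset)=1$ and $\eta(H)=0$. Therefore
$$\eta(v)+\eta(H-v)\le1\quad(v\in H),\qquad\sum_{v\in H}\eta(H-v)\le1.$$
For the second inequality, add the vertices of $H$ one at a time: adding $v$ lowers $\eta$ by at least $\eta(H-v)-\eta(H)$.

If $v\in W$, then $\eta(v)\ge x\ge1/2$ by (11), and so $\eta(v)\eta(H-v)\le x(1-x)=x^s$. Using (11) again,
$$\mu(v)\mu(H-v)\le\big(\eta(v)\eta(H-v)\big)^\rho\le x^{s(\rho-1)}\eta(H-v).$$
Thus the left side of (12) is at most $n^sx^{s(\rho-1)}=(\lambda_s/4)^s\le1/4$, a contradiction. $\square$

## 4 Hyperedges of size three

For $s=3$, every non-zero value of the weight is a power of $x$. This allows Fibonacci numbers to replace the rounding of Lemma 2.

**Lemma 6** *Let $s=3$ in the construction of Section 2. For every coset $R'$, the hypergraph $\mathcal H$ has a corank function $g$ that is positive on $\mathcal J(R')$ and satisfies $g(\emptyset)=F_{k+3}-1$.*

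**Proof.** Here $(a_1,a_2,a_3)=(1,x,0)$. Hence $h(X)=x^{\nu(X)}$, where $\nu(X)\ge|X|$ is an integer or $\infty$. Put $U_j=F_{k+3-j}-1$ for $0\le j\le k$, and $U_j=0$ for $k<j\le\infty$. This sequence is non-increasing, and the Fibonacci recurrence gives
$$U_j=U_{j+1}+U_{j+2}+1,\qquad U_j+U_{j+3}\ge2U_{j+1}\qquad(0\le j\le k).\tag{13}$$

We first show that $G(X)=U_{\nu(X)}$ is supermodular. Let $j=\nu(X)$. If $j>k$, all four terms of $\Delta G$ vanish, so assume $j\le k$. By (W1), both $\nu(X+u)$ and $\nu(X+w)$ are at least $j+1$. If one of them is at least $j+2$, the first relation in (13) gives $\Delta G\ge0$. If both equal $j+1$, Lemma 5 gives
$$h(X+u+w)\ge x^j(2x-1)=x^{j+3}.$$
So $\nu(X+u+w)\le j+3$, and the second relation applies.

Let $\chi$ indicate the subsets of members of $\mathcal J(R')$, and put $g=\max\{G,\chi\}$. Only supermodularity needs checking. If $g=G$ at both $X+u$ and $X+w$, then $\Delta g\ge\Delta G\ge0$.

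Otherwise, say $X+u\subseteq I\in\mathcal J(R')$ and $G(X+u)=0$. By (W2), $|X|\ge k$, and since $U_k=1$ we get $g(X)=g(X+u)=1$. If $g(X+w)=0$, we are done. If not, then $G(X+w)=0$ because $|X+w|>k$, so $X+w$ is contained in a member of $\mathcal J(R')$. That member is $I$ by Lemma 4. All four values of $g$ then equal 1. $\square$

**Proof of Theorem 3.** The lower bound follows from Lemma 6 and the count in the proof of Lemma 1.

For the upper bound, let $g$ be the corank function of the separator. For non-empty $\mathcal J\subseteq\mathcal S$, put $\tau=g(\bigcap\mathcal J)\ge1$. We show by induction on $\tau$ that, for every integer $j\ge0$,
$$\tau<F_{j+3}\quad\text{implies}\quad|\mathcal J|\le2^\tau n^j.$$

We may assume $|\mathcal J|\ge2$. Then every member properly contains $Z=\bigcap\mathcal J$. So for some $v\notin Z$, the subfamily $\mathcal J_1$ of members containing $v$ has size at least $|\mathcal J|/n$. At most $n^2$ hyperedges contain $v$. For one of them, say $H$, the subfamily $\mathcal J_2$ of members containing $H-v$ satisfies
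$$|\mathcal J_2|\ge(|\mathcal J|-|\mathcal J_1|)/n^2>0.$$

Let $\tau_i=g(\bigcap\mathcal J_i)\ge1$. Both intersections contain $Z$, and their union contains $H$. Supermodularity gives $\tau_1+\tau_2\le\tau$. In particular, $\tau_1,\tau_2<\tau$ and $j\ge1$.

If $|\mathcal J_1|\ge|\mathcal J|/2$, the induction hypothesis for $\mathcal J_1$ finishes the proof. Otherwise $|\mathcal J|\le2n^2|\mathcal J_2|$. Since $\tau<F_{j+2}+F_{j+1}$, one of the following holds.

- $\tau_1<F_{j+2}$. Then $|\mathcal J|\le n\cdot2^{\tau-1}n^{j-1}$.
- $\tau_2<F_{j+1}$. Then $j\ge2$, and $|\mathcal J|\le2n^2\cdot2^{\tau-1}n^{j-2}$.

This completes the induction. Taking $\mathcal J=\mathcal S$ and $j=k$ proves the theorem. $\square$

For example, threshold $143$ allows $n^{9-o(1)}$ separated sets. Products of uniform matroids of ranks two and three need threshold $2\cdot3^4=162$ to reach exponent 9.

## 5 An exact description by a system of polymatroid inequalities

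The separator of Theorem 1 certifies the independence of the sets $I_y$ in one coset. We now certify every independent set, using a number of inequalities per coset that does not grow with $q$.

**Proof of Theorem 4.** Fix $K\ge\max\{s,k\}$ with $\binom k2/K<\varepsilon$, and let $q\ge K^s$ run through the powers of two. By Lemmas 2, 4 and 5, or by Lemma 6, every coset $R'$ has a corank function $g_{R'}$ for $\mathcal H$ that is positive on $\mathcal J(R')$ and has $g_{R'}(\emptyset)=t$.

For $\mathcal M\subseteq\mathcal L$, let $P(\mathcal M)$ be the set of points all of whose $s$ lines belong to $\mathcal M$. Let $V_{\mathcal M}$ be the set of vertices whose line belongs to $\mathcal M$. Let $\pi_{\mathcal M}:V_{\mathcal M}\to V$ replace every label outside $P(\mathcal M)$ by zero. Define
$$g_{\mathcal M,R'}(X)=\begin{cases}g_{R'}(\pi_{\mathcal M}(X)),&X\subseteq V_{\mathcal M},\\0,&\text{otherwise.}\end{cases}$$

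This function is non-increasing and equals $t$ at $\emptyset$. It is also supermodular. For $X,Y\subseteq V_{\mathcal M}$, this follows from
$$\pi_{\mathcal M}(X\cup Y)=\pi_{\mathcal M}(X)\cup\pi_{\mathcal M}(Y),\qquad\pi_{\mathcal M}(X\cap Y)\subseteq\pi_{\mathcal M}(X)\cap\pi_{\mathcal M}(Y).$$
If $X$ or $Y$ is not contained in $V_{\mathcal M}$, the supermodular inequality reduces to monotonicity. We therefore obtain a polymatroid system
$$t-g_{\mathcal M,R'}(X)\ge t\qquad\text{for all }\mathcal M\subseteq\mathcal L\text{ and all cosets }R',\tag{14}$$
with $m=2^{|\mathcal L|}q^{|P|-N}$ inequalities.

Let $H$ be a hyperedge, with common point $p$. If $H\subseteq V_{\mathcal M}$, then $p\in P(\mathcal M)$, so $\pi_{\mathcal M}(H)$ is again a hyperedge. Hence $H$ satisfies every inequality of (14).

Conversely, let $X$ be independent, and let $\mathcal M$ be the set of lines occurring in $X$. By Lemma 3, $X$ gives each $p\in P(\mathcal M)$ a single label $y(p)$. Put $y(p)=0$ at all other points. Then $\pi_{\mathcal M}(X)\subseteq I_y$, so $X$ violates the inequality indexed by $(\mathcal M,y+R)$.

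Thus the feasible sets are exactly those containing a hyperedge. Since $\mathcal H$ is uniform, $\mathcal B=\mathcal H$. All $q^{|P|}$ sets $I_y$ belong to $\mathcal I(\mathcal B)$, and $n=|\mathcal L|q^K$. Therefore
$$\frac{|\mathcal I(\mathcal B)|}m\ge2^{-|\mathcal L|}q^N=2^{-|\mathcal L|}\Big(\frac n{|\mathcal L|}\Big)^{k-\binom k2/K}\ge n^{k-\varepsilon}$$
for all sufficiently large $q$. $\square$

We close with two questions that remain open. For a single exact separator of an $s$-uniform hypergraph with $s\ge3$, the optimal coefficient of $\log t$ in the exponent lies between $(s-1)/\log s$ and $1/\log\lambda_s$, by (6) and Theorem 2, and we do not know its value. We also do not know whether the exponent of Theorem 1 can be attained by rank functions of linear subspaces.

## References

[1] E. Balas and C. S. Yu, On graphs with polynomially solvable maximum-weight clique problem, *Networks* **19** (1989) 247–253.

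[2] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, An inequality for polymatroid functions and its applications, *Discrete Applied Mathematics* **131** (2003) 255–281.

[3] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, Matroid intersections, polymatroid inequalities, and related problems, in: *MFCS 2002*, Lecture Notes in Computer Science **2420** (2002) 143–154.

[4] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, Extending the Balas–Yu bounds on the number of maximal independent sets in graphs to hypergraphs and lattices, *Mathematical Programming* **98** (2003) 355–368.

[5] K. Elbassioni, Dual bounded generation: polynomial, second-order cone and positive semidefinite matrix inequalities, arXiv:2407.02201 (2024).

[6] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, Interactive proofs and the hardness of approximating cliques, *Journal of the ACM* **43** (1996) 268–292.

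[7] N. Nisan and A. Wigderson, Hardness vs randomness, *Journal of Computer and System Sciences* **49** (1994) 149–167.

[8] I. S. Reed and G. Solomon, Polynomial codes over certain finite fields, *Journal of the Society for Industrial and Applied Mathematics* **8** (1960) 300–304.

[9] D. J. A. Welsh, *Matroid Theory* (Academic Press, London, 1976).
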